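# Size-Independent Static Consensus of Linear Agents under Nonuniform Sampling and Changing Undirected Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sevim and Goren-Sumer proved that one static gain gives consensus of any number of double integrators when the sampling intervals are arbitrary below a bound $\bar h$ and the topology switches among connected undirected graphs with nonzero Laplacian eigenvalues in $[a,b]$. Both $\bar h$ and $[a,b]$ may be prescribed freely. We keep this setting, with synchronous sampling and a gain that must work for every network size, and treat all stabilizable linear agents.

For a given $\bar h$, a gain exists for every $[a,b]$ if and only if the agents have no open right half-plane eigenvalue, satisfy a rank condition on the imaginary-axis modes, and have $\omega\bar h<2\pi$, where $\omega$ is their highest undamped frequency. If there is no open right half-plane eigenvalue but the rank condition fails, the supremum of the achievable ratios $b/a$ has exact order $\bar h^{-2q}$ as $\bar h\to0$. The integer $q$ is determined by the agent and is at most its number of inputs. For such agents with one input, the supremum is asymptotic to $64/(\omega\bar h)^2$.

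## 1 Introduction

Sampled-data consensus protocols often have to be designed before the sampling times and the communication graphs are known. For general linear agents, sufficient bounds on nonuniform sampling intervals are given in [6, 12, 14]. For double integrators, asynchronous sampling and directed graphs are treated in [3], where the sampling periods are designed together with the gains. Integrator chains on switching digraphs are treated in [2], using feedback of each agent's own state as well.

The closest work is that of Sevim and Goren-Sumer [9]. They allow any maximum sampling interval and any interval for the nonzero Laplacian eigenvalues of the changing undirected graphs. For double integrators they construct a gain from these data alone. For general dynamics they give a sufficient contraction condition, but do not determine when it can be met.

Necessary conditions are known for discrete-time agents on a fixed graph, which covers periodic sampling. There the obstruction to a large eigenratio comes from eigenvalues outside the unit disc [11, 13], so undamped oscillators and integrators behave alike. A difference between the two under transmission delays was recently observed in [1].

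In this paper we determine exactly which agents have the property proved for double integrators in [9]. For a given $\bar h$, the answer consists of a spectral condition, a rank condition and the inequality $\omega\bar h<2\pi$. The class contains integrator chains of every order, but no single-input agent with an undamped oscillation.

When the spectral or the rank condition fails, we find the order of the best eigenratio as $\bar h\to0$. It is $\bar h^{-1}$ for exponentially unstable agents, by standard arguments. For the remaining agents it is $\bar h^{-2q}$, and every positive integer $q$ occurs. We obtain the leading constant when such an agent has one input. The upper bounds apply to all static linear gains and do not assume a quadratic Lyapunov function. They do use the requirement, met by the design in [9], that the gain work for every number of agents.

Section 2 collects the tools. Section 3 states the problem and gives one sufficient and one necessary condition. Section 4 proves the main theorem. Examples are in Section 5 and conclusions in Section 6.

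We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum singular value and $\|\cdot\|_F$ for the Frobenius norm. Also, $\operatorname{He}M:=M+M^T$ and $\mathrm i:=\sqrt{-1}$. A symmetric matrix is split into its positive and negative parts as $H=H_+-H_-$. Inequalities between symmetric matrices refer to the semidefinite order.

## 2 Preliminaries

### 2.1 Graph Theory

An undirected graph on $N$ nodes has weights $w_{ij}=w_{ji}\ge0$. Its Laplacian $L$ has off-diagonal entries $-w_{ij}$ and satisfies $L\mathbf 1=0$. For $0<a\le b$, let $\mathcal L_N[a,b]$ be the set of such Laplacians whose eigenvalues on $\mathbf 1^\perp$ lie in $[a,b]$. This set is convex. Put $\Pi:=I-\mathbf 1\mathbf 1^T/N$.

The first lemma reproduces symmetric matrices by Laplacians with a common invariant subspace.

**Lemma 1.** *Let $d\ge2$ and $0<a<a'\le b'<b$. There are $N$ and $\Omega\in\mathbb R^{d\times N}$, with $\operatorname{rank}\Omega=d$ and $\Omega\mathbf 1=0$, such that every symmetric $\Delta$ with $a'I\le\Delta\le b'I$ satisfies $\Delta\Omega=\Omega L$ for some $L\in\mathcal L_N[a,b]$.*

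*Proof.* Let $z$ be uniformly distributed on the unit sphere of $\mathbb R^d$, and let $e$ be a unit vector. For an integer $p\ge1$, put $\varphi(s):=c_p(1+s)^p$, with $c_p$ chosen so that $\mathbb E\varphi(z^Te)=1$. By symmetry,
$$\mathbb E[z\varphi(z^Te)]=\theta_pe .$$
The weight concentrates at $e$ as $p\to\infty$, so $\theta_p\to1$.

By the existence theorem for spherical designs [10], there are unit vectors $z_1,\dots,z_N$ over which every polynomial of degree at most $p+1$ has the same average as over the sphere. Let $\Omega:=[z_1\ \cdots\ z_N]$. Then $\Omega\mathbf 1=0$ and $\Omega\Omega^T=(N/d)I$.

For a symmetric orthogonal matrix $O$, define $P_{ij}:=\varphi(z_i^TOz_j)/N$. The matrix $P$ is symmetric and stochastic, and $\Omega P=\theta_pO\Omega$. Hence
$$L:=a\Pi+\tfrac{b-a}2(I-P)\in\mathcal L_N[a,b],\qquad \Omega L=\left(\tfrac{a+b}2I-\tfrac{b-a}2\theta_pO\right)\Omega .$$
Every symmetric matrix of norm at most one is a convex combination of symmetric orthogonal matrices. We therefore obtain every symmetric $\Delta$ with $\|\Delta-\frac{a+b}2I\|\le\frac{b-a}2\theta_p$. It remains to take $p$ large. ∎

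### 2.2 Stability of Time-Varying Discrete Systems

The following fact is standard.

**Lemma 2.** *Let $\mathcal S$ be a compact set of linear maps on a finite-dimensional space. If $S_k\cdots S_1\to0$ for every sequence in $\mathcal S$, then there are $C>0$ and $\beta\in(0,1)$ such that $\|S_k\cdots S_1\|\le C\beta^k$ for all these sequences.*

*Proof.* For each $k$, the sequences with $\|S_k\cdots S_1\|<1/2$ form an open set, and these sets cover the compact space of all sequences. Thus there is $k_0$ such that every sequence has such an initial product of length at most $k_0$. Cut an arbitrary product into pieces of this kind and a remainder shorter than $k_0$. ∎

### 2.3 Modes on the Imaginary Axis

Throughout, $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ is stabilizable. Let $\alpha$ be the largest real part of an eigenvalue of $A$. Among the eigenvalues on the imaginary axis, including zero, let $\omega$ be the largest modulus and $\nu$ the sum of the geometric multiplicities. If there are no such eigenvalues, set $\omega=\nu=0$.

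For each such eigenvalue $\mu$, choose a basis of its left generalized eigenspace consisting of Jordan chains
$$v_l(A-\mu I)=v_{l+1}\quad(1\le l\le r),\qquad v_{r+1}=0.\tag{1}$$
Take real chains for $\mu=0$ and conjugate chains for conjugate eigenvalues. Let the rows of $W\in\mathbb R^{\nu\times n}$ be the eigenvectors $v_r$, with each conjugate pair replaced by its real and imaginary parts. Then
$$WA=\Lambda W,\qquad \Lambda^T=-\Lambda,\qquad\|\Lambda\|=\omega .$$
Put $B_0:=WB$ and $\mathcal B:=\operatorname{im}B_0$. The pair $(\Lambda,B_0)$ is controllable by the Hautus test.

**Definition 1.** For a $\Lambda$-invariant subspace $V\ne\mathbb R^\nu$, let
$$\ell(V):=\sup\{k:\ \text{some }g\notin V\text{ satisfies }g,\Lambda g,\dots,\Lambda^{k-1}g\in\mathcal B+V\}.$$
The *input depth* of $(A,B)$ is $q:=\min_V\ell(V)$, with $q:=\infty$ if $\nu=0$.

Another choice of chains changes $(\Lambda,B_0)$ by a similarity. It therefore changes neither $q$ nor $\operatorname{rank}B_0$.

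**Lemma 3.** *If $\operatorname{rank}B_0=\nu$, then $q=\infty$. Otherwise $1\le q\le\operatorname{rank}B_0$ and $\omega>0$.*

*Proof.* The first claim is immediate. By controllability, no proper invariant subspace contains $\mathcal B$, so $q\ge1$.

Suppose that $\mathcal B\ne\mathbb R^\nu$. Controllability forces $\Lambda\ne0$. Let $V$ be the largest invariant subspace contained in $\mathcal B$. If $g,\dots,\Lambda^{k-1}g\in\mathcal B$ with $k>\dim\mathcal B$, these vectors are dependent. Their span is then invariant, so $g\in V$. Hence $\ell(V)\le\dim\mathcal B$. ∎

Jordan blocks will be handled by a scaling of the kind used in low gain design [5].

**Lemma 4.** *Let $\alpha\le0$ and $\nu\ge1$. There are a skew-symmetric matrix $\hat\Lambda=\operatorname{diag}(\Lambda,\Lambda')$, a matrix $R$ commuting with $\hat\Lambda$, and matrices $T_\eta$ of full row rank, $0<\eta\le1$, such that*
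$$T_\eta A=(\hat\Lambda+\eta R)T_\eta,\qquad T_\eta B=\begin{bmatrix}B_0\\0\end{bmatrix}+O(\eta).$$
*The kernel of $T_\eta$ is the stable subspace of $A$. The diagonal block $R_{22}$ corresponding to $\Lambda'$, if present, satisfies $\operatorname{He}R_{22}<0$.*

*Proof.* For a chain (1), put $\tilde v_l:=\eta^{r-l}v_l$, so that $\tilde v_l(A-\mu I)=\eta\tilde v_{l+1}$. Define
$$y_l:=\eta^{r-l}v_1(A-\mu I+\eta I)^{l-1}=\sum_{k=1}^l\binom{l-1}{k-1}\tilde v_k .$$
In the basis $y_1,\dots,y_r$, the matrix $A$ acts as $\mu I+\eta R_r$, where $R_r$ is real and independent of $\eta$. We have $y_r=v_r+O(\eta)$, and for $l<r$,
$$y_l=O(\eta),\qquad y_lA=\mu y_l+\eta(y_{l+1}-y_l).$$
Applying $\operatorname{He}$ to the leading $(r-1)\times(r-1)$ block of $R_r$ thus gives the tridiagonal matrix with entries $1,-2,1$, which is negative definite.

Take real and imaginary parts, and form $T_\eta$ by listing the rows $y_r$ of all chains first. The terms $\mu I$ give $\hat\Lambda$, and the terms $R_r$, which commute with them, give $R$. ∎

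### 2.4 Averaging

For a symmetric matrix $H$, define
$$\langle H\rangle:=\lim_{t\to\infty}\frac1t\int_0^te^{-\Lambda s}He^{\Lambda s}\,ds .$$

**Lemma 5.** *The average exists and commutes with $\Lambda$. There is a symmetric $X$ such that*
$$e^{-\Lambda h}Xe^{\Lambda h}-X+hH\ \ge\ h\big(\langle H\rangle-2\omega h\|H\|I\big),\qquad h>0.\tag{2}$$
*If $(\Lambda,g)$ is controllable for a vector $g$, then $\langle gg^T\rangle>0$. The same statements hold on each invariant subspace of $\Lambda$.*

*Proof.* The map $X\mapsto X\Lambda-\Lambda X$ is skew-adjoint on symmetric matrices and generates the flow being averaged. Hence $\langle\cdot\rangle$ is the orthogonal projection onto its kernel, and we can solve
$$X\Lambda-\Lambda X=D:=\langle H\rangle-H .$$
Now $e^{-\Lambda h}Xe^{\Lambda h}-X=\int_0^he^{-\Lambda s}De^{\Lambda s}ds$. The integrand differs from $D$ in norm by at most $2\omega s\|D\|\le4\omega s\|H\|$, which gives (2).

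If $v^T\langle gg^T\rangle v=0$, the trigonometric polynomial $v^Te^{-\Lambda s}g$ has zero mean square and so vanishes identically. Controllability then gives $v=0$. ∎

## 3 Problem Formulation

Consider $N$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad u_i(t)=K\sum_jw_{ij}(k)\big(x_j(t_k)-x_i(t_k)\big),\quad t\in[t_k,t_{k+1}).\tag{3}$$
Here $t_0=0$, $t_k\to\infty$ and $h_k:=t_{k+1}-t_k\in(0,\bar h]$. Unlike [9], we allow $h_k=\bar h$. Let $L_k$ be the Laplacian at time $t_k$, and put
$$F(h):=e^{Ah},\qquad G(h):=\int_0^he^{As}ds\,B,\qquad S(h,\lambda):=F(h)-\lambda G(h)K .$$
The matrix $\Xi_k:=[x_1(t_k)\ \cdots\ x_N(t_k)]$ satisfies
$$\Xi_{k+1}=F(h_k)\Xi_k-G(h_k)K\Xi_kL_k.\tag{4}$$

**Definition 2.** A gain $K$ is *admissible* for $\bar h$ and $[a,b]$ if $x_i(t)-x_j(t)\to0$ for all $i,j$, for every $N\ge2$, every initial state, every sampling sequence as above and every sequence $L_k\in\mathcal L_N[a,b]$. The *critical eigenratio* $\kappa^*(\bar h)$ is the supremum of $b/a$ over the intervals that have an admissible gain. It is zero if there are none.

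By scaling $K$, the existence of an admissible gain depends on the interval only through $b/a$. Every interval with $b/a<\kappa^*(\bar h)$ has one, and $\kappa^*$ is nonincreasing. The existence theorem of [9] says that $\kappa^*\equiv\infty$ for double integrators.

We use the contraction condition of [9, Theorem 4], with a uniform margin.

**Lemma 6.** *Suppose that $\|T^{-1}S(h,\lambda)T\|\le e^{-ch}$ for some invertible $T$, some $c>0$ and all $h\in(0,\bar h]$, $\lambda\in[a,b]$. Then $K$ is admissible, and the disagreements and inputs decay exponentially.*

*Proof.* Put $E_k:=T^{-1}\Xi_k\Pi$. If $e\perp\mathbf 1$ and $L_ke=\lambda e$, then $E_{k+1}e=T^{-1}S(h_k,\lambda)TE_ke$. Summing squares over an orthonormal eigenbasis gives $\|E_{k+1}\|_F\le e^{-ch_k}\|E_k\|_F$. On $[t_k,t_{k+1})$, the disagreements and inputs are bounded by a constant times $\|E_k\|_F$. ∎

The design problem can be reduced to the pair $(\Lambda,B_0)$. For symmetric $X\in\mathbb R^{\nu\times\nu}$ and $Y\in\mathbb R^{m\times\nu}$, define
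$$\Gamma(h):=\int_0^he^{-\Lambda s}ds\,B_0,\qquad \Psi(h,\lambda):=e^{-\Lambda h}Xe^{\Lambda h}-X+\lambda\operatorname{He}(\Gamma(h)Y).$$

**Theorem 1.** *Let $\alpha\le0$ and $\nu\ge1$. Suppose that there are $X$, $Y$ and $c>0$ such that*
$$\Psi(h,\lambda)\ge chI\qquad\text{for all }h\in(0,\bar h],\ \lambda\in[a,b].\tag{5}$$
*Then there is an admissible gain for $\bar h$ and $[a,b]$ that gives exponential consensus.*

*Proof.* Use Lemma 4 and fix $\sigma>0$ so small that
$$\operatorname{diag}(cI,0)-\sigma\operatorname{He}R>0.\tag{6}$$
This is possible because the lower diagonal block is positive definite and its Schur complement is $cI-O(\sigma)$.

For small $\epsilon>0$, take
$$\eta:=\sigma\epsilon,\qquad K:=\epsilon[\,Y\ \ 0\,]T_\eta .$$
The variables $T_\eta x_i$ satisfy (3) for the pair $(\hat\Lambda+\eta R,T_\eta B)$ and the gain $\epsilon[\,Y\ \ 0\,]$. Let $\hat S$ be the corresponding matrix $S(h,\lambda)$. Since $R$ commutes with $\hat\Lambda$,
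$$e^{-\hat\Lambda h}\hat S=I+\epsilon\big(\sigma hR-\lambda\operatorname{diag}(\Gamma(h)Y,0)\big)+O(\epsilon^2h),$$
uniformly in $h$ and $\lambda$. With $Q:=I+\epsilon\operatorname{diag}(X,0)$, it follows that
$$e^{-\hat\Lambda h}\big(Q-\hat SQ\hat S^T\big)e^{\hat\Lambda h}=\epsilon\big(\operatorname{diag}(\Psi,0)-\sigma h\operatorname{He}R\big)+O(\epsilon^2h).$$
By (5) and (6), a sufficiently small $\epsilon$ gives $Q>0$ and $\hat SQ\hat S^T\le(1-c'h)Q$ for some $c'>0$.

Lemma 6 with $T=Q^{1/2}$ shows that $T_\eta(x_i-x_j)$ and $u_i$ decay exponentially. The stable component of $x_i$ obeys a Hurwitz system driven by $u_i$, so it also decays exponentially. ∎

The next theorem is a restriction on all admissible gains, whatever their size.

**Theorem 2.** *Let $W_1\in\mathbb R^{d\times n}$ be nonzero, with $d\ge2$ and $W_1A=\Lambda_1W_1$ for a skew-symmetric $\Lambda_1$. Put $\Gamma_1(h):=\int_0^he^{-\Lambda_1s}ds\,W_1B$. If $1\le\kappa<\kappa^*(\bar h)$ and $h_1,h_2\in(0,\bar h]$, then there is $Y\in\mathbb R^{m\times d}$ such that the matrices $H_i:=\operatorname{He}(\Gamma_1(h_i)Y)/h_i$ satisfy*
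$$\operatorname{tr}(H_i)_+>\kappa\operatorname{tr}(H_i)_-,\qquad i=1,2.\tag{7}$$

*Proof.* Choose a gain $K$ that is admissible for an interval with $a<1\le\kappa<b$. Consider the compact family of maps on $\mathbb R^{n\times d}$
$$Z\mapsto F(h)Z-G(h)KZ\Delta,\qquad h\in\{h_1,h_2\},\quad I\le\Delta\le\kappa I .$$
If $Z_k$ is a trajectory of this family, Lemma 1 shows that $Z_k\Omega$ solves (4) for some $L_k\in\mathcal L_N[a,b]$. Its columns sum to zero. Consensus therefore gives $Z_k\Omega\to0$, and hence $Z_k\to0$.

By Lemma 2, products of length $k$ have norm at most $C\beta^k$ with $\beta<1$. The same holds for the adjoint maps under the pairing $\operatorname{tr}(MZ)$, which are
$$\Phi_{h,\Delta}(M):=MF(h)-\Delta MG(h)K,\qquad M\in\mathbb R^{d\times n}.$$
Following Rota and Strang [8], define the norm
$$f(M):=\sup\beta^{-k}\|\Phi_k\cdots\Phi_1(M)\|_F ,$$
where the supremum runs over all $k\ge0$ and all products of these maps. Then $f(\Phi_{h,\Delta}(M))\le\beta f(M)$. For orthogonal $O$ we have $O\Phi_{h,\Delta}(M)=\Phi_{h,O\Delta O^T}(OM)$, and so $f(OM)=f(M)$.

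Choose a subgradient $Z_*$ of $f$ at $W_1$, so that
$$f(W_1+M)\ge f(W_1)+\operatorname{tr}(MZ_*)\qquad\text{for all }M,$$
and put $Y:=KZ_*$. The matrix $U:=e^{\Lambda_1h}$ is orthogonal, with $W_1F(h)=UW_1$ and $W_1G(h)=U\Gamma_1(h)$. Thus
$$U^T\Phi_{h,U\Delta U^T}(W_1)=W_1-\Delta\Gamma_1(h)K .$$
Applying $f$ gives $\beta f(W_1)\ge f(W_1)-\operatorname{tr}(\Delta\Gamma_1(h)Y)$.

It follows that $\operatorname{tr}(\Delta H_i)>0$ whenever $I\le\Delta\le\kappa I$. To obtain (7), let $\Delta$ equal $\kappa$ on the negative eigenspaces of $H_i$ and $1$ on their orthogonal complement. ∎

The use of matrix-valued, time-varying uncertainty to prove necessity is in the spirit of robust control results such as [7]. Here Lemma 1 supplies that uncertainty from actual graphs.

## 4 Main Results

**Theorem 3.** *Let $(A,B)$ be stabilizable, and let $\kappa^*$ be as in Definition 2.*

*(i) For each $\bar h>0$, we have $\kappa^*(\bar h)=\infty$ if and only if*
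$$\alpha\le0,\qquad\operatorname{rank}WB=\nu,\qquad\omega\bar h<2\pi .$$

*(ii) If $\alpha\le0$ and $\operatorname{rank}WB<\nu$, then $1\le q\le m$ and $\kappa^*(\bar h)$ is finite for every $\bar h>0$. There are $c,C>0$ such that, for all sufficiently small $\bar h$,*
$$c\,\bar h^{-2q}\le\kappa^*(\bar h)\le C\,\bar h^{-2q}.$$

*(iii) If $\alpha\le0$, $m=1$ and $\omega>0$, then*
$$\kappa^*(\bar h)\le\cot^2\frac{\omega\bar h}8\quad\text{for }\omega\bar h<2\pi,\qquad\lim_{\bar h\to0}\bar h^2\kappa^*(\bar h)=\frac{64}{\omega^2}.$$

*(iv) If $\alpha>0$, then $\kappa^*(\bar h)\le\coth(\alpha\bar h/2)$ for every $\bar h>0$, and $\kappa^*(\bar h)\ge c/\bar h$ for some $c>0$ and all sufficiently small $\bar h$.*

Part (iv) is included to complete the classification. Its upper bound is of the type found in [13], and its lower bound uses the usual Riccati design, as in [6]. We prove (i) last, since its necessity uses the other parts.

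*Proof of the upper bound in (ii).* Lemma 3 gives $1\le q\le m$. Choose $V$ with $\ell(V)=q$, and let the rows of $P\in\mathbb R^{d\times\nu}$ be an orthonormal basis of the invariant subspace $V^\perp$. Set
$$W_1:=PW,\qquad\Lambda_1:=P\Lambda P^T,\qquad B_1:=W_1B,\qquad\mathcal N:=\ker B_1^T .$$
We have $d\ge2$, since $d=1$ would give $\mathcal B+V=\mathbb R^\nu$ and $\ell(V)=\infty$. By the definition of $\ell(V)$, no nonzero $g$ has $g,\Lambda_1g,\dots,\Lambda_1^qg\in\operatorname{im}B_1$. Equivalently,
$$\mathcal N+\Lambda_1^T\mathcal N+\dots+(\Lambda_1^T)^q\mathcal N=\mathbb R^d.\tag{8}$$

Let $1\le\kappa<\kappa^*(\bar h)$. (If there is no such $\kappa$, the bound is trivial.) Apply Theorem 2 with $h_1=\bar h/2$ and $h_2=\bar h$, and scale $Y$ so that $\operatorname{tr}(H_1)_++\operatorname{tr}(H_2)_+=1$. Then $H_i=\operatorname{He}(\psi_iB_1Y)$, where
$$\psi_i:=\frac1{h_i}\int_0^{h_i}e^{-\Lambda_1s}ds=I-\frac{h_i}2\Lambda_1+O(\bar h^2).$$
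For small $\bar h$, define the commuting real matrices
$$\Theta:=\tfrac12(\log\psi_1+\log\psi_2),\qquad D:=\tfrac14(\log\psi_1-\log\psi_2),$$
$$T:=\tanh D,\qquad M_1:=(\cosh D)^{-1}e^{-\Theta-D},\qquad M_2:=(\cosh D)^{-1}e^{-\Theta+D}.$$
They do not depend on $Y$ or $\kappa$, and they satisfy $T=\bar h\Lambda_1/16+O(\bar h^2)$ and $M_i=I+O(\bar h)$. We take $\bar h$ so small that $\|T\|\le1/2$ and $\frac12I\le M_i^TM_i\le2I$.

Every square matrix $Z$ satisfies
$$(\cosh D)Z(\cosh D)^T-(\sinh D)Z(\sinh D)^T=\tfrac12\big(e^DZe^{-D^T}+e^{-D}Ze^{D^T}\big).$$
Take $Z:=B_1Ye^{-\Theta^T}$ and $H:=\operatorname{He}Z$. Since $\psi_1=e^{\Theta+2D}$ and $\psi_2=e^{\Theta-2D}$, the identity gives
$$H-THT^T=\Sigma_1-\Sigma_2,$$
where
$$\Sigma_1:=\tfrac12\sum_iM_i(H_i)_+M_i^T,\qquad \Sigma_2:=\tfrac12\sum_iM_i(H_i)_-M_i^T .$$
Both matrices are positive semidefinite. The normalization and (7) give $\operatorname{tr}\Sigma_1\ge1/4$ and $\operatorname{tr}\Sigma_2\le1/\kappa$.

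Iteration yields $H=\sum_{k\ge0}T^k(\Sigma_1-\Sigma_2)(T^T)^k$. For $v\in\mathcal N$ we have $v^THv=0$, and therefore
$$\sum_{k\ge0}\big|\Sigma_1^{1/2}(T^T)^kv\big|^2=\sum_{k\ge0}\big|\Sigma_2^{1/2}(T^T)^kv\big|^2\le\frac2\kappa|v|^2.\tag{9}$$

By (8), the maps
$$(v_0,\dots,v_q)\mapsto\sum_{k=0}^q(16T^T/\bar h)^kv_k$$
from $\mathcal N^{q+1}$ to $\mathbb R^d$ converge to a surjective map as $\bar h\to0$. They consequently have uniformly bounded right inverses for small $\bar h$. With (9), this gives
$$|\Sigma_1^{1/2}v|\le C_1\kappa^{-1/2}\bar h^{-q}|v|\qquad\text{for all }v\in\mathbb R^d,$$
where $C_1$ is independent of $\bar h$, $\kappa$ and $Y$. Hence $1/4\le dC_1^2\kappa^{-1}\bar h^{-2q}$, which is the upper bound. Finiteness for every $\bar h$ follows by monotonicity. ∎

*Proof of the lower bound in (ii).* We first split $\mathbb R^\nu$ into invariant blocks, starting from $V_0:=\{0\}$. If the invariant subspace $V_{i-1}$ is proper, Definition 1 gives $g_i\notin V_{i-1}$ with
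$$\Lambda^kg_i\in\mathcal B+V_{i-1},\qquad0\le k<q.\tag{10}$$
After subtracting its projection onto $V_{i-1}$ and normalizing, we may assume $g_i\perp V_{i-1}$ and $|g_i|=1$. Let $E_i$ be the invariant subspace generated by $g_i$, and put $V_i:=V_{i-1}\oplus E_i$. Since $\Lambda$ is skew-symmetric, this process ends in an orthogonal decomposition of $\mathbb R^\nu$. By Lemma 5, there is $\gamma\in(0,1]$ with $\langle g_ig_i^T\rangle\ge\gamma I$ on $E_i$ for all $i$.

Set
$$\rho:=4\bar h,\qquad\varepsilon:=(\rho\omega)^{2q},\qquad\delta:=2\varepsilon/\gamma .$$
Assume $\rho\omega\le\gamma/2$, which implies $0<\delta<1$. We verify (5) on $[\delta,1]$. Define
$$\mathcal C_i:=[\,g_i\ \ \rho\Lambda g_i\ \cdots\ (\rho\Lambda)^{q-1}g_i\,].$$
For $v\in E_i$, write $p:=|\mathcal C_i^Tv|$. For each $l\ge0$,
$$|\mathcal C_i^T(\rho\Lambda^T)^lv|^2=\sum_{k=l}^{l+q-1}\big(v^T(\rho\Lambda)^kg_i\big)^2\le p^2+\tfrac43\varepsilon|v|^2 .$$
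Expanding the exponential and using $e^{1/4}-1<1/3$, we obtain
$$|\mathcal C_i^T(e^{-\Lambda^Ts}-I)v|\le\tfrac13\big(p^2+\tfrac43\varepsilon|v|^2\big)^{1/2},\qquad0\le s\le\bar h .$$
Consequently,
$$2v^Te^{-\Lambda s}\mathcal C_i\mathcal C_i^Tv\ \ge\ \tfrac43p^2-\tfrac89\varepsilon|v|^2\ \ge\ (g_i^Tv)^2-\varepsilon|v|^2.\tag{11}$$

By (10), there is $J_i$ such that the columns of $B_0J_i-\mathcal C_i$ lie in $V_{i-1}$. Put $Y_i:=J_i\mathcal C_i^T$. The matrix $\Gamma(h)Y_i$ has nonzero blocks only in positions $(l,i)$ with $l\le i$, and its $(i,i)$ block is $\int_0^he^{-\Lambda s}ds\,\mathcal C_i\mathcal C_i^T$.

By (11), for $\lambda\in[\delta,1]$ the $(i,i)$ block of $\lambda\operatorname{He}(\Gamma(h)Y_i)$ is at least $h(\delta g_ig_i^T-\varepsilon I)$. The matrix in parentheses has norm at most $\delta$ and average at least $(\gamma\delta/2)I$. Lemma 5 thus gives $X_i$, supported on $E_i$, such that the $(i,i)$ block of $\Psi$ for $(X_i,Y_i)$ is at least
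$$h\delta(\gamma/2-2\omega\bar h)I\ge(h\gamma\delta/4)I .$$

Finally, take $X:=\sum_i\tau^iX_i$ and $Y:=\sum_i\tau^iY_i$ with $\tau>0$. After congruence by $\operatorname{diag}(\tau^{-i/2}I)$, the diagonal blocks of $\Psi/h$ are at least $(\gamma\delta/4)I$. The other blocks are $O(\sqrt\tau)$, uniformly in $h$ and $\lambda$. Thus (5) holds for small $\tau$, and Theorem 1 gives
$$\kappa^*(\bar h)\ge\frac1\delta=\frac\gamma2(4\omega\bar h)^{-2q}.\qquad∎$$

*Proof of (iii).* Let $W_1$ consist of the two rows of $W$ coming from an eigenvector for $\mathrm i\omega$. Then $W_1B\ne0$ and
$$\Gamma_1(h)=\frac{2\sin(\omega h/2)}\omega\,e^{-\Lambda_1h/2}W_1B .$$
For $0<h_1<h_2=\bar h<2\pi/\omega$, the nonzero plane vectors $\Gamma_1(h_1)$ and $\Gamma_1(h_2)$ make the angle $\omega(\bar h-h_1)/2<\pi$.

Let $1\le\kappa<\kappa^*(\bar h)$, and take $Y$ from Theorem 2. It is nonzero by (7). Let $\theta_i\in[0,\pi]$ be the angle between $Y^T$ and $\Gamma_1(h_i)$. Up to a positive factor, the eigenvalues of $H_i$ are $\cos\theta_i\pm1$, so (7) reads
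$$1+\cos\theta_i>\kappa(1-\cos\theta_i).$$
One of the two angles is at least $\omega(\bar h-h_1)/4$. Hence $\kappa<\cot^2(\omega(\bar h-h_1)/8)$, and letting $h_1\to0$ proves the upper bound.

For the lower bound, fix $\zeta>0$ and put
$$\delta:=(1+\zeta)\frac{\omega^2\bar h^2}{64},\qquad y:=B_0-\frac{\bar h}4\Lambda B_0,\qquad Y:=y^T,\qquad g:=\frac{\Gamma(h)}h .$$
Uniformly for $h\in(0,\bar h]$,
$$g+y=2B_0+O(\bar h),\qquad g-y=(\bar h/4-h/2)\Lambda B_0+O(\bar h^2).$$
For $\lambda\in[\delta,1]$ and a suitable constant $C_2$, it follows that
$$\lambda\operatorname{He}(gy^T)\ge\tfrac\delta2(g+y)(g+y)^T-\tfrac12(g-y)(g-y)^T\ge H,$$
where
$$H:=2\delta B_0B_0^T-\frac{\bar h^2}{32}\Lambda B_0B_0^T\Lambda^T-C_2\bar h^3I .$$
The matrix $\langle B_0B_0^T\rangle$ is positive definite and commutes with $\Lambda$. Therefore
$$\langle H\rangle\ge\frac{\zeta\omega^2\bar h^2}{32}\langle B_0B_0^T\rangle-C_2\bar h^3I .$$
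Since $\|H\|=O(\bar h^2)$, Lemma 5 gives (5) for small $\bar h$. By Theorem 1, $\kappa^*(\bar h)\ge1/\delta$ for all sufficiently small $\bar h$. As $\zeta$ was arbitrary, the limit follows. ∎

*Proof of (iv).* Let $K$ be admissible for $[a,b]$ with $a<b$. For two agents joined by an edge of weight $\lambda/2$, the difference of the states is multiplied by $S(h,\lambda)$ at each step. Hence Lemma 2 applies to the two matrices $S(\bar h,a)$ and $S(\bar h,b)$. Expanding the powers of
$$F(\bar h)=\frac{bS(\bar h,a)-aS(\bar h,b)}{b-a}$$
gives $e^{\alpha\bar h}<(b+a)/(b-a)$. This is equivalent to $b/a<\coth(\alpha\bar h/2)$.

For the lower bound, let $P>0$ solve $A^TP+PA-PBB^TP+I=0$. Take $K:=B^TP$, $\lambda\in[1,\kappa]$ and $h\le\bar h\le1$. For a vector $x$, put
$$v:=(A-\lambda BK)x,\qquad\phi:=|x|^2+\lambda|Kx|^2 .$$
Then $2x^TPv\le-\phi$ and $|x|^2+|v|^2\le C_3\kappa\phi$. Also $S(h,\lambda)x=x+hv+O(h^2|v|)$. Thus one step changes $x^TPx$ by at most $-h(1-C_4\kappa\bar h)\phi$, where $C_3$ and $C_4$ depend only on $(A,B)$. Lemma 6 applies with $T=P^{-1/2}$ whenever $\kappa\le1/(2C_4\bar h)$. ∎

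*Proof of (i).* The first two conditions are necessary by (iv) and (ii). Suppose that $\omega\bar h\ge2\pi$, and take $h_k=2\pi/\omega$ for all $k$. A left eigenvector $v$ for $\mathrm i\omega$ satisfies $vF(h_k)=v$ and $vG(h_k)=0$. Hence $v(x_i(t_k)-x_j(t_k))$ is constant, and no gain is admissible.

Conversely, assume the three conditions. If $\nu=0$, take $K=0$. Otherwise take $X=0$ and use the rank condition to solve $B_0Y=e^{\Lambda\bar h/4}$. For an eigenvalue $\mathrm i\theta$ of $\Lambda$, the corresponding eigenvalue of $\operatorname{He}(\Gamma(h)Y)$ is
$$2h\operatorname{sinc}\Big(\frac{\theta h}2\Big)\cos\Big(\frac{\theta\bar h}4-\frac{\theta h}2\Big)\ \ge\ 2h\operatorname{sinc}\Big(\frac{\omega\bar h}2\Big)\cos\frac{\omega\bar h}4,$$
where $\operatorname{sinc}s:=\sin s/s$ and $\operatorname{sinc}0:=1$. The coefficient of $h$ on the right is positive. Thus (5) holds on every interval $[a,b]$, and Theorem 1 applies. ∎

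**Corollary 1.** *A stabilizable pair has an admissible gain for every $\bar h>0$ and every $0<a\le b$ if and only if each eigenvalue of $A$ is zero or has negative real part.*

*Proof.* Requiring (i) for every $\bar h$ forces $\alpha\le0$ and $\omega=0$. When $\omega=0$, the rank condition follows from Lemma 3. ∎

## 5 Numerical Examples

**Example 1.** Consider integrator chains $p_i^{(n)}=u_i$. The following explicit gain is admissible:
$$Kx_i=\epsilon\Big(\frac d{dt}+\eta\Big)^{n-1}p_i,\qquad0<\epsilon\le\frac1{b\bar h},\qquad0<\eta\le3^{-n}\epsilon a .$$
We have not optimized the constants.

To verify this, put $y_l:=\eta^{n-l}(d/dt+\eta)^{l-1}\Pi p$, where $p=(p_1,\dots,p_N)^T$. Then $\dot y_l=\eta(y_{l+1}-y_l)$ for $l<n$, and
$$\dot y_n=-\epsilon L_ky_n(t_k)-\eta y_n-\eta\sum_{l=0}^{n-1}\binom nl(-1)^{n-l}y_{l+1}.$$
Choose $M$ so that the bounds $|y_l(t)|<2^{n-l}Me^{-\eta t/4}$ hold at $t=0$. Suppose that one of them first fails at $t=t_k+s$, with $0<s\le h_k$. For $l<n$, variation of constants gives
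$$|y_l(t)|\le2^{n-l}M\big(\tfrac23e^{-\eta t/4}+\tfrac13e^{-\eta t}\big).$$
On $\mathbf 1^\perp$ we have $\|I-s\epsilon L_k\|\le1-s\epsilon a$, so
$$|y_n(t)|\le\Big(1-s\epsilon a+s\eta\frac{3^n+1}2\Big)Me^{-\eta t_k/4}\le(1-s\eta)Me^{-\eta t_k/4}.$$
All the bounds are therefore still strict at $t$, a contradiction.

The same gain works for changing digraphs that have equal in-degree and out-degree at each node, degrees at most $b/2$, and $v^TL_kv\ge2a|v|^2$ on $\mathbf 1^\perp$. Indeed, $L_k$ still commutes with $\Pi$, and the Cauchy–Schwarz inequality gives $|L_kv|^2\le b\,v^TL_kv$. This yields the same estimate for $I-s\epsilon L_k$.

**Example 2.** The first example of [9] uses $\bar h=3$ and $[a,b]=[0.3,6]$, so $b/a=20$. Replace its agents by the oscillators $\ddot p_i+p_i=u_i$. Theorem 3(iii) gives
$$\kappa^*(3)\le\cot^2(3/8)<6.5,$$
so these data have no admissible gain. If both state coordinates are independently actuated, then $\kappa^*(3)=\infty$ by Theorem 3(i).

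**Example 3.** The planar Clohessy–Wiltshire equations [4] for relative orbital motion, with unit orbital frequency, are
$$\ddot x=3x+2\dot y+u_1,\qquad\ddot y=-2\dot x+u_2 .$$
Here $\alpha=0$, $\omega=1$ and $\nu=3$. The rows of $W$ may be taken to be $\dot y+2x$, $\dot x$ and $3x+2\dot y$. Then $\mathcal B$ is spanned by $(0,1,0)^T$ and $(1,0,2)^T$.

The nonzero proper invariant subspaces of $\Lambda$ are the first axis and its orthogonal complement. Each satisfies $\mathcal B+V=\mathbb R^3$. Moreover, $\ell(\{0\})\ge2$, because $\mathcal B$ and its preimage under $\Lambda$ both have dimension at least two. With Lemma 3, this gives $q=2$.

The critical eigenratio therefore has order $\bar h^{-4}$ with both thrusters. With $u_2$ alone, it is asymptotic to $64\bar h^{-2}$.

**Example 4.** Let $A$ be skew-symmetric of size $n>m$, let $(A,g)$ be controllable, and take $B=[\,g\ \ Ag\ \cdots\ A^{m-1}g\,]$. The vector $g$ lies in no proper invariant subspace, so $q\ge m$. Lemma 3 gives $q=m$. Thus every exponent $2,4,6,\dots$ occurs in Theorem 3(ii).

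## 6 Conclusion

We have characterized the stabilizable linear agents for which every Laplacian eigenvalue interval has a size-independent static consensus gain under nonuniform sampling and changing undirected topology. The maximum sampling interval can also be arbitrary exactly when all eigenvalues are stable or zero. When the spectral or the rank condition fails, the critical eigenratio has order $\bar h^{-1}$ or $\bar h^{-2q}$ as $\bar h\to0$.

The upper bounds in Theorem 3(ii) and (iii) use networks whose size is not fixed in advance, and larger ratios may be possible for a prescribed number of agents. That case remains open, as do the leading constant for several inputs and the corresponding classification for directed graphs or asynchronous sampling.

## References

[1] G. Barkai and I.-C. Morărescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

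[2] L. Cheng, Z.-G. Hou, and M. Tan. Reaching a consensus in networks of high-order integral agents under switching directed topology. arXiv:1304.3972, 2013.

[3] Y. Gao and L. Wang. Sampled-data based consensus of continuous-time multi-agent systems with time-varying topology. *IEEE Transactions on Automatic Control*, 56(5):1226–1231, 2011.

[4] W. H. Clohessy and R. S. Wiltshire. Terminal guidance system for satellite rendezvous. *Journal of the Aerospace Sciences*, 27(9):653–658, 1960.

[5] Z. Lin. *Low Gain Feedback*. Springer, 1999.

[6] W. Liu and J. Huang. An updated version of "Leader-following consensus for linear multi-agent systems via asynchronous sampled-data control". arXiv:2006.14361, 2020.

[7] A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 3(3):301–319, 1993.

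[8] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.

[9] U. Sevim and L. Goren-Sumer. Consensus of double integrator multiagent systems under nonuniform sampling and changing topology. arXiv:2212.02922, 2022.

[10] P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics*, 52(3):213–240, 1984.

[11] A. A. Stoorvogel, A. Saberi, M. Zhang, and Z. Liu. Solvability conditions and design for synchronization of discrete-time multiagent systems. *International Journal of Robust and Nonlinear Control*, 28, 2018.

[12] F. Xiao, Y. Shi, and W. Ren. Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays. arXiv:1710.02014, 2017.

[13] K. You and L. Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. *IEEE Transactions on Automatic Control*, 56(10):2262–2275, 2011.

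[14] X.-Y. Zhang and J. Zhang. Sampled-data consensus of multi-agent systems with general linear dynamics based on a continuous-time model. *Acta Automatica Sinica*, 40(11):2549–2555, 2014.
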